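\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\px}{\tilde{\bs x}}
\newcommand{\pX}{\tilde{\bs X}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Private Distribution Learning with Public Data:\\ Short Proofs and the Exact Gaussian Threshold}
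\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Bie, Canonne, Kamath, and Singhal proved that sample compression, list learning, and pure differentially private learning with public data all need the same number of (public) samples, up to constants. We give a one-page proof of this equivalence that retains all of its quantitative bounds and invokes no theorem from privacy or learning theory.

We also reprove their most technical result, that private learning of Gaussians in $\R^d$ needs at least $d$ public samples. Two elementary limits replace their no-free-lunch lemma and all of their geometric estimates. The simpler argument gives more: $d+1$ public samples are needed, for every error and failure probability below $1$. This matches the known upper bound and answers both questions they asked about their lower bound.
\end{abstract}

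\section{Introduction}

Pure differential privacy (DP)~\cite{dmns06} allows the data to change the probability of an outcome by only a bounded factor. As a result, it rules out learning a class as simple as all Gaussians, however much data is available. A few \emph{public} samples, which need no protection, can remove the obstacle: for Gaussians in $\R^d$, Bie, Kamath, and Singhal~\cite{bks22} showed that $d+1$ are enough. This raises a general question.
\begin{quote}\itshape
How many public samples does a class of distributions need before it becomes privately learnable?
\end{quote}
Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{bbcks23} answered it in terms of sample compression, and used their answer to determine the number for Gaussians to within one. This paper gives simpler proofs of both results.

\subsection{Our contributions}

We first reprove the main theorem of~\cite{bbcks23}.

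\begin{theorem}[The equivalence (Informal; see Theorem~\ref{thm:main})]
For any class of distributions, the following agree up to constant-factor changes in the error and failure probability: the number of samples needed for compression, the number of public samples needed for public-private learning, and the number of samples needed for list learning.
\end{theorem}

The original proof rests on two imported results, a private hypothesis selection theorem and a packing lower bound for private density estimation. Ours is complete as written, and its only probabilistic tools are Markov's inequality and Hoeffding's lemma. It gives the same private sample complexity, list size, and compression size.

The larger simplification is in the Gaussian lower bound, whose proof is the longest in~\cite{bbcks23}. We prove a stronger statement in about a page.

\begin{theorem}[Tight lower bound for Gaussians (Informal; see Theorem~\ref{thm:lb})]
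With $d$ public samples and any finite number of private ones, Gaussians in $\R^d$ cannot be learned under pure DP to any error $\alpha<1$ with any failure probability $\beta<1$.
\end{theorem}

The bound in~\cite{bbcks23} excludes $d-1$ public samples, at an error exponentially small in $d$. Its authors asked whether the threshold is $d$ or $d+1$, and whether the error can be made independent of $d$. The threshold is $d+1$, and any error below $1$ will do.

\subsection{Technical overview}

\paragraph{The learner on dummy data.} Run a public-private learner on the true public sample $\px$ and a fixed, meaningless private dataset of size $n$. Call the law of its output $\mu_{\px}$. By privacy, this run succeeds at least $e^{-\eps n}$ times as often as the real one. This is the only consequence of privacy that we use.

\paragraph{The equivalence.} To obtain a list, we take the centers of a maximal family of disjoint balls that are heavy under $\mu_{\px}$. The list is thus read off from the learner's output law on one input, without reference to the class. In~\cite{bbcks23} one instead forms the subclass on which the learner succeeds given $\px$, bounds its packings, and argues by contradiction. In the other direction, we sample a decoded candidate with exponential weights. One moment calculation handles sampling error and privacy noise together, in place of separate uniform convergence and utility guarantees.

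\paragraph{The lower bound.} We view a Gaussian in $\R^d$ as a linear regression of the last coordinate on the others, with $d$ coefficients and noise level $\sigma$. Since $d$ samples can be fitted exactly, they say almost nothing about how small $\sigma$ is: for random coefficients, the law of the public sample converges in total variation as $\sigma\to0$. So the output law on dummy data converges too. But every fixed output is far from all sufficiently thin Gaussians, and therefore the success probability tends to $0$.

The proof in~\cite{bbcks23} fixes the thickness and hides the hyperplane near which the Gaussian lies. This requires comparing two small prior probabilities, of orders $\sigma^d$ and $\sigma^{d-1}$. It also has to stop at $d-1$ samples, because $d$ points determine a hyperplane. Hiding the thickness requires no rates at all.

\subsection{Related work}

The closest work is~\cite{bbcks23}, and we know of no other proof of either result. We keep their cycle of three reductions, including the immediate one from lists to compression. We also keep their idea of averaging over nearly flat Gaussians.

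Compression schemes for distributions, and the enumeration of all decodings, are due to Ashtiani et al.~\cite{abhlmp20}. Private hypothesis selection was introduced by Bun, Kamath, Steinke, and Wu~\cite{bksw19}. The selection rule we use applies the exponential mechanism~\cite{mt07} to Yatracos' minimum distance estimate~\cite{yat85}, an idea of Aden-Ali, Ashtiani, and Kamath~\cite{aak21}; we only condense the analysis. Counting disjoint events under one output law is the idea behind packing bounds~\cite{ht10,bksw19}. Beimel, Nissim, and Stemmer~\cite{bns13} obtained hypotheses for classification by running a private learner on a fixed dataset. That a saturated regression leaves no degrees of freedom for estimating the noise is classical.

The restriction to pure DP matters. Under approximate DP, Afzali et al.~\cite{aabklms26} show that every learnable class over a standard Borel domain is privately learnable without public data.

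\subsection{Limitations}

The reductions of~\cite{bbcks23} were already short once their imported results are granted. Our proof of the equivalence streamlines that route, whereas our lower bound is a different argument. As in~\cite{bbcks23}, the reductions are statistical, and we make no claim about running time.

\section{Preliminaries}

\subsection{Notation}

Let $\Delta(\cX)$ be the set of probability distributions on a domain $\cX$, with the metric $\tv(p,q)=\sup_A|p(A)-q(A)|$. The supremum is attained by the set where $p$ has the larger density with respect to $p+q$. Write $\dist(p,L)=\inf_{q\in L}\tv(p,q)$, and $p^m$ for the law of $m$ independent draws from $p$. Public datasets are written $\px\in\cX^m$ and private ones $\bs x\in\cX^n$, with capitals when they are random. Throughout, $\cQ\subseteq\Delta(\cX)$ is the class to be learned.\footnote{We take each function $\tv(\cdot,q)$ to be measurable on the output space. Like~\cite{bbcks23}, we do not require lists or decoders to be chosen measurably in the public sample. Where they are not, success probabilities over the public sample are inner expectations, and the proofs apply to maximal measurable minorants. In Section~\ref{sec:lb} one minorant serves all the hard distributions, since they have the same null sets.}

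We use two textbook facts.

\begin{fact}[Hoeffding's lemma~\cite{hoe63}]\label{fact:hoeffding}
If $Y$ takes values in $[0,1]$, then $\E e^{s(Y-\E Y)}\le e^{s^2/8}$ for all $s\in\R$.
\end{fact}

\begin{fact}[Scheff\'e's lemma~\cite{sch47}]\label{fact:scheffe}
If probability densities converge pointwise to a probability density, then the corresponding distributions converge in total variation. In particular, a nondegenerate Gaussian depends $\tv$-continuously on its mean and covariance.
\end{fact}

\subsection{Public-private learning}

\begin{definition}[Public-private learner]
Let $\cA(\px,\bs x)$ be the law of an algorithm's output $Q\in\Delta(\cX)$. The algorithm is an \emph{$(\alpha,\beta,\eps)$-public-private learner} for $\cQ$ if the following hold.
\begin{enumerate}
\item For all $\px$, all events $E$, and all $\bs x,\bs x'$ that differ in one entry, $\cA(\px,\bs x)(E)\le e^{\eps}\cA(\px,\bs x')(E)$.
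\item For all $p\in\cQ$, on independent inputs $\pX\sim p^m$ and $\bs X\sim p^n$, we have $\Prob\{\tv(Q,p)\le\alpha\}\ge1-\beta$.
\end{enumerate}
\end{definition}

Given such a learner, fix any $\bs z\in\cX^n$ and put $\mu_{\px}\coloneqq\cA(\px,\bs z)$. Changing the $n$ private entries one at a time gives
\begin{equation}\label{eq:dummy}
\cA(\px,\bs x)(E)\le e^{\eps n}\mu_{\px}(E)\qquad\text{for all }\px,\ \bs x,\ E.
\end{equation}

\subsection{Sample compression schemes and list learning}

\begin{definition}[Realizable compression~\cite{abhlmp20}]
An \emph{$(\alpha,\beta)$-compression scheme} for $\cQ$ with parameters $(\tau,t,m)$ consists of a decoder $g\colon\cX^\tau\times\{0,1\}^t\to\Delta(\cX)$ and an encoder $f_p$ for each $p\in\cQ$. The encoder maps $\px\in\cX^m$ to a sequence of $\tau$ entries of $\px$ and $t$ bits. We require $\tv(g(f_p(\pX)),p)\le\alpha$ with probability at least $1-\beta$ over $\pX\sim p^m$.
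\end{definition}

\begin{definition}[List learner~\cite{bbcks23}]
An \emph{$(\alpha,\beta,\ell)$-list learner} for $\cQ$ maps $\px\in\cX^m$ to a set $\cL(\px)$ of at most $\ell$ distributions. For each $p\in\cQ$, we require $\dist(p,\cL(\pX))\le\alpha$ with probability at least $1-\beta$ over $\pX\sim p^m$.
\end{definition}

A class is compressible, public-privately learnable, or list learnable with a given sample complexity function if the corresponding object exists, with that many samples, for all $\alpha,\beta\in(0,1]$ and $\eps>0$.

\section{The connection to sample compression schemes}

This section proves Theorem~3.1 of~\cite{bbcks23}, together with the quantitative bounds in their Propositions~3.2, 3.5, and~3.6.

\begin{theorem}[Equivalence of compression, public-private learning, and list learning]\label{thm:main}
Consider the following statements about a class $\cQ\subseteq\Delta(\cX)$.
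\begin{enumerate}
\item Realizable compression is possible with $m_C(\alpha,\beta)$ samples.
\item Public-private learning is possible with $m_P(\alpha,\beta,\eps)$ public samples.
\item List learning is possible with $m_L(\alpha,\beta)$ samples.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(1)$, where, respectively and for any $\eps>0$,
\[
m_P(\alpha,\beta,\eps)=m_C(\tfrac\alpha6,\tfrac\beta2),\qquad
m_L(\alpha,\beta)=m_P(\tfrac\alpha2,\tfrac\beta{10},\eps),\qquad
m_C(\alpha,\beta)=m_L(\alpha,\beta).
\]
In particular, for a polynomial rate $m(\alpha,\beta)=\mathrm{poly}(\frac1\alpha,\frac1\beta)$, if one statement holds with $O(m(\alpha,\beta))$ samples, then all three do.
\end{theorem}

The implications are Propositions~\ref{prop:cp}, \ref{prop:pl}, and~\ref{prop:lc}. The last sentence follows by taking $\eps=1$ in the second one. As in~\cite{bbcks23}, the assumption on $m$ serves only to ensure that dividing $\alpha$ and $\beta$ by constants costs a constant factor.

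\subsection{Compression implies public-private learning}

\begin{proposition}\label{prop:cp}
An $(\frac\alpha6,\frac\beta2)$-compression scheme with parameters $(\tau,t,m)$ yields an $(\alpha,\beta,\eps)$-public-private learner with $m$ public samples and, writing $\ell=2^tm^\tau$,
\[
n=\left\lceil\frac{8\ln(4\ell^3/\beta)}{\alpha\min\{\alpha,\eps\}}\right\rceil
=O\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\Big(t+\tau\log m+\log\frac2\beta\Big)\right)
\]
private samples.
\end{proposition}

\begin{proof}
Let $L$ be the set of decodings of all sequences of $\tau$ public points and $t$ bits, so $|L|\le\ell$. For each pair in $L\times L$, choose a set attaining its $\tv$ distance. Let $\cH$ be the family of these at most $\ell^2$ sets, and put
\[
\rho(q,r)=\max_{A\in\cH}|q(A)-r(A)|.
\]
This is a pseudometric with $\rho\le\tv$, and equality holds on $L$. Let $\hat p$ be the empirical distribution of the private data and let $\lambda=\frac12\min\{\alpha,\eps\}$. The learner outputs $q\in L$ with probability proportional to $w(q)=e^{-\lambda n\rho(q,\hat p)}$.

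Changing one private point moves $n\rho(q,\hat p)$ by at most $1$. Each weight, and hence their sum, changes by a factor of at most $e^\lambda$. Each output probability therefore changes by a factor of at most $e^{2\lambda}\le e^\eps$, which proves privacy.

For accuracy, let $p\in\cQ$. With probability at least $1-\frac\beta2$, some $q_*\in L$ has $\tv(q_*,p)\le\frac\alpha6$. Fix such a public sample. Any $q\in L$ with $\tv(q,p)>\alpha$ has $\rho(q,q_*)=\tv(q,q_*)\ge\frac{5\alpha}6$, so the triangle inequality gives
\[
\rho(q,\hat p)-\rho(q_*,\hat p)\ \ge\ \rho(q,q_*)-2\rho(q_*,\hat p)\ \ge\ \tfrac\alpha2-2\rho(p,\hat p).
\]
Given the private data, $q$ is output with probability at most $w(q)/w(q_*)$. Now sum over these $q$, bound the maximum in $\rho(p,\hat p)$ by a sum over sets and signs, and apply Fact~\ref{fact:hoeffding} to each of the $n$ independent points:
\[
\Prob\{\tv(Q,p)>\alpha\}
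\le \ell e^{-\lambda n\alpha/2}\sum_{A\in\cH}\sum_{\pm}\E e^{\pm2\lambda n(\hat p(A)-p(A))}
\le 2\ell^3e^{-\lambda n(\alpha-\lambda)/2}
\le 2\ell^3e^{-\lambda n\alpha/4}\le\frac\beta2.\qedhere
\]
\end{proof}

\subsection{Public-private learning implies list learning}

\begin{proposition}\label{prop:pl}
An $(\frac\alpha2,\frac\beta{10},\eps)$-public-private learner with $m$ public and $n$ private samples yields an $(\alpha,\beta,\ell)$-list learner with $m$ samples, where $\ell=\frac{10}9e^{\eps n}$.
\end{proposition}

\begin{proof}
Call a closed $\tv$-ball of radius $\frac\alpha2$ \emph{heavy} if its $\mu_{\px}$-mass is at least $1/\ell$. A disjoint family of heavy balls has at most $\ell$ members. Let $\cL(\px)$ consist of the centers of a largest such family.

Let $p\in\cQ$. By Markov's inequality, with probability at least $1-\beta$ over the public sample, the learner's conditional failure probability is at most $\frac1{10}$. In that case the ball around $p$ is heavy, by~\eqref{eq:dummy}. It must then meet a ball of the family, whose center is within $\alpha$ of $p$.
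\end{proof}

\subsection{List learning implies compression}

\begin{proposition}\label{prop:lc}
An $(\alpha,\beta,\ell)$-list learner with $m$ samples yields an $(\alpha,\beta)$-compression scheme with parameters $(m,\lceil\log_2\ell\rceil,m)$.
\end{proposition}

\begin{proof}
Fix an ordering of each list. The encoder sends $\px$ and the index of a member of $\cL(\px)$ nearest to $p$. The decoder returns that member, or an arbitrary distribution if there is none.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The next theorem contains Theorem~6.1 of~\cite{bbcks23}. It is tight, since for all $\alpha,\beta,\eps>0$ the Gaussians in $\R^d$ have an $(\alpha,\beta,\eps)$-public-private learner with $d+1$ public samples~\cite[Theorem~3.7]{bks22}.

\begin{theorem}\label{thm:lb}
Let $d\ge1$, $\alpha,\beta\in(0,1)$, and $\eps>0$. The class of nondegenerate Gaussians in $\R^d$ has no $(\alpha,\beta,\eps)$-public-private learner with $m\le d$ public samples, whatever the number $n$ of private samples. Nor does it have an $(\alpha,\beta,\ell)$-list learner with $m\le d$ samples, for any finite $\ell$.
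\end{theorem}

\paragraph{The hard distributions.} For $\theta\in\R^d$ and $\sigma\ge0$, let $p_{\theta,\sigma}$ be the image of $\cN(0,I_d)$ under the affine map
\[
F_{\theta,\sigma}(u,\xi)=\big(u,\ \langle\theta,(1,u)\rangle+\sigma\xi\big),\qquad u\in\R^{d-1},\ \xi\in\R.
\]
For $d=1$ this is $\cN(\theta,\sigma^2)$. The linear part of $F_{\theta,\sigma}$ has determinant $\sigma$, so $p_{\theta,\sigma}$ is a nondegenerate Gaussian when $\sigma>0$. Define
\[
E_\sigma=\Big\{q\in\Delta(\R^d):\ \inf_\theta\tv(q,p_{\theta,\sigma})\le\alpha\Big\},
\qquad
\nu_\sigma=\E_{\theta\sim\cN(0,I_d)}\big[p_{\theta,\sigma}^{\,d}\big].
\]
The set $E_\sigma$ contains every output that could be correct at thickness $\sigma$. It is measurable for $\sigma>0$, because by Fact~\ref{fact:scheffe} the infimum may be taken over rational $\theta$. The measure $\nu_\sigma$ is the law of $d$ public samples when $\theta$ is random.

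\paragraph{No fixed output is arbitrarily thin.} The first limit concerns the outputs, which need not be Gaussian or even have densities.

\begin{claim}\label{clm:thin}
Every $q\in\Delta(\R^d)$ lies outside $E_\sigma$ for all sufficiently small $\sigma>0$.
\end{claim}

\begin{proof}
Let $\eta=(1-\alpha)/3$. By the Lebesgue decomposition, $q$ is absolutely continuous outside some set $N$ of volume zero. Hence there is $v>0$ such that $q(S\setminus N)\le\eta$ whenever $\vol(S)\le v$.

Take a Euclidean ball $K$ of $\cN(0,I_d)$-mass at least $1-\eta$. For every $\theta$, the set $S=F_{\theta,\sigma}(K)$ has volume $\sigma\vol(K)$ and $p_{\theta,\sigma}$-mass at least $1-\eta$. So for $0<\sigma\le v/\vol(K)$ and every $\theta$,
\[
\tv(q,p_{\theta,\sigma})\ge p_{\theta,\sigma}(S\setminus N)-q(S\setminus N)\ge1-2\eta>\alpha.\qedhere
\]
\end{proof}

\paragraph{The public sample does not reveal the thickness.} The second limit is the one place where the number of public samples matters.

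\begin{claim}\label{clm:limit}
$\tv(\nu_\sigma,\nu_0)\to0$ as $\sigma\to0$.
\end{claim}

\begin{proof}
Write the samples as $(U_i,Y_i)\in\R^{d-1}\times\R$, and let $M$ be the $d\times d$ matrix with rows $(1,U_i)$. It is independent of $\theta$, and its law does not depend on $\sigma$. Its determinant is a nonzero polynomial in the Gaussian vectors $U_i$, so $M$ is almost surely invertible. Given $M$, the vector $Y=M\theta+\sigma(\xi_1,\dots,\xi_d)^\top$ has law $\cN(0,MM^\top+\sigma^2I_d)$. Therefore
\[
\tv(\nu_\sigma,\nu_0)\le\E_M\Big[\tv\big(\cN(0,MM^\top+\sigma^2I_d),\ \cN(0,MM^\top)\big)\Big].
\]
For invertible $M$ the integrand tends to $0$ by Fact~\ref{fact:scheffe}. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
A learner can ignore samples, so assume $m=d$. Suppose a public-private learner exists, and let $c=(1-\beta)e^{-\eps n}>0$. For $\sigma>0$, every output that is correct for $p_{\theta,\sigma}$ lies in $E_\sigma$. Hence~\eqref{eq:dummy} gives
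\begin{equation}\label{eq:success}
c\le\E_{\pX\sim p_{\theta,\sigma}^{\,d}}\big[\mu_{\pX}(E_\sigma)\big]\qquad\text{for all }\theta\in\R^d,\ \sigma>0.
\end{equation}
Averaging over $\theta\sim\cN(0,I_d)$, and using that the integrand lies in $[0,1]$, we get
\[
c\le\E_{\pX\sim\nu_\sigma}\big[\mu_{\pX}(E_\sigma)\big]
\le\E_{\pX\sim\nu_0}\big[\mu_{\pX}(E_\sigma)\big]+\tv(\nu_\sigma,\nu_0).
\]
Let $\sigma\to0$. By Claim~\ref{clm:thin} and bounded convergence, $\mu_{\px}(E_\sigma)\to0$ for every $\px$. Bounded convergence again sends the first term on the right to $0$. The second term tends to $0$ by Claim~\ref{clm:limit}. This contradicts $c>0$.

For a list learner, let $\mu_{\px}$ be uniform on $\cL(\px)$, or arbitrary if the list is empty. Then~\eqref{eq:success} holds with $c=(1-\beta)/\ell$, and the same contradiction follows.
\end{proof}

\end{document}
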